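Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Discrete worst-case distributions in minimax stochastic programs with smooth nonconvex functionals and generic costs

Under moment conditions, a continuous functional that is convex in the probability distribution attains its maximum at a distribution with boundedly many atoms. We show that smoothness can replace convexity, at the price of an arbitrarily small change of the cost. Let the objective be an expected piecewise polynomial cost plus a functional whose first variations are bounded in $C^\infty$ on a cube in $\mathbb R^m$. After the expectation of a generic smooth function is added, all local worst-case distributions have at most $N$ atoms. The same $N$ serves for all decisions, all moment values, and all semialgebraic carrier sets in the open cube and piecewise polynomial moment functions of a given complexity. For uniformly analytic first variations, an explicit Gaussian perturbation of size $\varepsilon$ has this effect almost surely, and $N=O(\log^m(1/\varepsilon))$ with high probability. This order is optimal, and no finite order of smoothness suffices. For analytic functionals and perturbations and continuous semialgebraic data, we deduce Hölder stability of the perturbed problem at interior moment values, and asymptotic normality of its minimax bound and of a selected minimax solution outside a null set of inputs.

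## 1. Introduction

The minimax approach is one of the oldest ways of treating a stochastic program whose probability distribution $P$ is only partly known. Typically one knows a carrier set $\Omega\subset\mathbb R^m$ and finitely many generalized moments, so that $P$ belongs to

$$\mathcal P_y=\{P:\ P(\Omega)=1,\ E_Pg_k(\omega)=y_k,\ k=1,\dots,K\},\tag{1}$$

and one solves

$$\min_{x\in\mathcal X}\ \max_{P\in\mathcal P_y}F(x,P).\tag{2}$$

Suppose that $\Omega$ is compact, the data are continuous and $F(x,\cdot)$ is convex. Then distributions with $K+1$ atoms suffice in (2), whatever $x$, $y$ and $\Omega$ are. Hence (2) is a finite-dimensional parametric program, and its dependence on the input information can be analyzed as such.

Dupačová [6] studied this dependence. She observed that common risk functionals are not convex in $P$, and she asked under what general assumptions her approach extends to nonconvex functionals. Nonconvexity also arises whenever the cost depends on several independent observations of one unknown distribution. Let us recall what is known about discreteness of extremal distributions.

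- Extreme points of moment classes are well understood, see [11] and the recent account [8]. This settles convex functionals. It also settles functions of finitely many expectations, such as the regular risk measures of [17], because those expectations can be fixed as extra moments.
- Particular nonlinear problems have been solved by special arguments [9] or by Lagrange conditions for the first variation [13].
- For $m=1$, discreteness often follows by counting zeros of an analytic first variation [16, 18]. For $m\ge2$ the zeros may fill curves, and this argument fails.
- Perturbations can help. Bernard and Contreras [2] bound the dimension of the solution set for a generic linear cost, uniformly over a finite-dimensional affine family of linear problems. Jiang [10] obtains polylogarithmically many atoms for a randomly reweighted Gaussian mixture likelihood. That is a concave problem, and the proof uses the curvature of its value function.

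We shall deal with objectives

$$F(x,P)=E_P[f(x,\omega)+u(\omega)]+R(x,P),\tag{3}$$

where $f(x,\cdot)$ is piecewise polynomial, $u$ is smooth, and $R$ has uniformly smooth first variations. No convexity or concavity is assumed. The functional $R$ is given, and only $u$ is chosen generically. The term $u$ changes the minimax bound by at most $\sup|u|$.

In Section 2 we prove that a generic $u$ restores the finite reduction, simultaneously for all decisions and all moment classes of a given algebraic complexity in a fixed cube. Sparse *nearly* optimal distributions are easy to obtain by matching many moments. Our statement is exact, and it covers every stationary distribution. For analytic and Gevrey first variations we also find the optimal order of the number of atoms in terms of the size of $u$. Section 3 derives stability and asymptotic normality for analytic functionals. Section 4 treats further ambiguity sets and risk measures.

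Two ideas are borrowed. Kergin interpolation was used to control clustering zeros of Gaussian fields in [1, 7]. Passing to Taylor polynomials on small cubes in order to apply semialgebraic geometry goes back to Yomdin [20].

## 2. $\mathcal P$ defined by piecewise polynomial moment conditions

### 2.1. *Basic assumptions and main results*

Let $C=[-1,1]^m$. We write $\|h\|_\ell$ for the largest absolute value on $C$ of the partial derivatives of $h$ of order at most $\ell$, and $\|h\|_{\ell,B}$ for the same quantity on a cube $B$. The norms $\|\cdot\|_\ell$ define the topology of $C^\infty(C)$. The space of polynomials of total degree at most $s$ is denoted by $\mathrm{Pol}_s$.

**Assumption 2.1** For every $x\in\mathcal X$ and every distribution $P$ on $C$ there is a *first variation* $h_{x,P}\in C^\infty(C)$ such that

$$\frac{d}{dt}R(x,P+t(Q-P))\Big|_{t=0+}=E_Qh_{x,P}-E_Ph_{x,P}$$

for all distributions $Q$ on $C$. The set $\mathcal H$ of all these functions is bounded in each norm $\|\cdot\|_\ell$.

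**Example 2.2** Let $\mathcal X\subset\mathbb R^n$ be compact, let $\omega_1,\dots,\omega_r$ be independent with distribution $P$, and put

$$R(x,P)=\Phi\big(x,\ E\,\varphi(x,\omega_1,\dots,\omega_r)\big),\tag{4}$$

where $\Phi$ and the vector function $\varphi$ are smooth. The first variation is a linear combination, with bounded coefficients, of the components of $z\mapsto E[\varphi\mid\omega_j=z]$. Hence Assumption 2.1 holds. This covers smooth multiperiod costs with identically distributed data, central moments of smooth losses, and squared distances from a nominal distribution defined by smooth kernels.

**Definition 2.3:** Any $H$ polynomials in $\mathrm{Pol}_d$ divide the open cube $(-1,1)^m$ into at most $3^H$ *cells*, on each of which all of them have constant sign. The data $(\Omega,g,f(x,\cdot))$ are of *type* $(H,d)$ if, for some such polynomials, $\Omega$ is a union of cells and each of $g_1,\dots,g_K,f(x,\cdot)$ agrees on each of these cells with an element of $\mathrm{Pol}_d$.

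After scaling, this includes polytopes and ellipsoids as carriers, and power moments, absolute deviations and probabilities of polyhedra as moment conditions. It includes piecewise linear recourse costs. There is no restriction on $K$ or on the size of any coefficient.

We call $P\in\mathcal P_y$ *stationary* for $x$ if it maximizes $E_Q[f(x,\cdot)+u+h_{x,P}]$ over $Q\in\mathcal P_y$. Every local maximizer of $F(x,\cdot)$ on $\mathcal P_y$ is stationary. For the given $R$, let $N_{H,d}(u)$ be the supremum of the cardinalities of the supports of stationary distributions. The supremum is taken over **all** $x$, **all** data of type $(H,d)$ and **all** $y$.

**Theorem 2.4:** *Under Assumption 2.1, for every $d$ there is an open dense set in $C^\infty(C)$ on which $N_{H,d}$ is finite and locally bounded for every $H$. Consequently, for all $u$ in a dense $G_\delta$ subset of $C^\infty(C)$, we have $N_{H,d}(u)<\infty$ for all $H$ and $d$.*

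For the quantitative version let $T_\alpha(z)=\prod_i\cos(\alpha_i\arccos z_i)$, $\alpha\in\mathbb N_0^m$, be the Chebyshev polynomials. Fix $a,\beta>0$ and put

$$w_\alpha=\exp(-a|\alpha|^\beta),\qquad W=\sum_\alpha w_\alpha\xi_\alpha T_\alpha,$$

where $|\alpha|=\sum_i\alpha_i$ and the $\xi_\alpha$ are independent standard normal variables. Suppose that

$$h=\sum_\alpha h_\alpha T_\alpha\quad\text{with}\quad |h_\alpha|\le Mw_\alpha^2\qquad\text{for all }h\in\mathcal H.\tag{5}$$

By Bernstein's classical estimate, (5) holds with $\beta=1$ and some $a,M$ if $\mathcal H$ extends to a bounded family of holomorphic functions near $C$. This is the case in Example 2.2 when $\varphi$ is real analytic. Values $\beta<1$ correspond to Gevrey smoothness.

**Theorem 2.5:** *Under Assumption 2.1 and (5), there is a constant $A=A(m,a,\beta,M,d)$ with the following property. Let $0<\varepsilon\le1/2$, let $s\ge A\log^{1/\beta}(1/\varepsilon)$ be an integer, and put $k=2\binom{m+s}{m}$. Then, outside an event of probability at most $e^{-k}$,*

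$$N_{H,d}(\varepsilon W)\le3^Hk\qquad\text{for all }H.$$

*In particular, for each such $\varepsilon$, almost surely $N_{H,d}(\varepsilon W)<\infty$ for all $H,d$. For fixed $H,d$, it is $O(\log^{m/\beta}(1/\varepsilon))$ with probability tending to one as $\varepsilon\to0$.*

### 2.2. *Atoms and double zeros*

A *double zero* of a function is a point where the function and its gradient vanish. For a tuple $Z=(z_1,\dots,z_k)$ of distinct points of $C$ put

$$J_Zh=(h(z_i),\nabla h(z_i))_{i=1}^k\in\mathbb R^{(m+1)k}.$$

List each $z_i$ twice to get nodes $v_0,\dots,v_{2k-1}$. The Kergin interpolant [12, 14] is

$$I_Zh(z)=\sum_{j=0}^{2k-1}\int_{\Delta_j}D^jh\Big(\sum_{i=0}^j\sigma_iv_i\Big)(z-v_0,\dots,z-v_{j-1})\,d\sigma,$$

where $\Delta_j$ is the standard simplex, of volume $1/j!$. It satisfies $I_Zh\in\mathrm{Pol}_{2k-1}$ and $J_ZI_Zh=J_Zh$. In particular, $J_Z$ maps $\mathrm{Pol}_{2k-1}$ onto $\mathbb R^{(m+1)k}$. If $Z$ lies in a cube $B\subset C$, the formula gives

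$$\|I_Zh\|_0\le\sum_j\frac{(2m)^j}{j!}\,\|h\|_{2k-1,B}\le e^{2m}\|h\|_{2k-1,B}.\tag{6}$$

This bound does not deteriorate when the points $z_i$ approach each other.

The first lemma removes the carrier set and the moment conditions from the problem.

**Lemma 2.6:** *Let $\phi\in C^\infty(C)$ and $s\ge2d$. Assume that there is an open neighborhood $\mathcal N$ of $0$ in $\mathrm{Pol}_{2k}$ such that $\phi+p+q$ has fewer than $k$ double zeros in $C$ for all $p\in\mathcal N$ and $q\in\mathrm{Pol}_s$. Let $(\Omega,g,f)$ be of type $(H,d)$. Then every maximizer $P$ of $E_Q(f+\phi)$ over $Q\in\mathcal P_y$ is supported on at most $3^H(k-1)$ points.*

**Proof:** Let $L$ be the smallest affine subspace of $\mathbb R^K$ with $P(g\in L)=1$, and put $\Omega'=\{z\in\Omega:g(z)\in L\}$. The point $y$ is interior to $\operatorname{conv}g(\Omega')$ relative to $L$. Otherwise some affine function, nonconstant on $L$, would be nonnegative on $g(\Omega')$ and nonpositive at $y$. It would then vanish at $g(\omega)$ almost surely, contrary to the minimality of $L$.

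The function

$$y'\mapsto\sup\{E_Q(f+\phi):\ Q(\Omega')=1,\ E_Qg=y'\}$$

is concave and bounded on its domain, so it has a supergradient $\lambda$ at $y$. Applying the supergradient inequality to Dirac measures, we get

$$f+\phi-\lambda^\top g-\lambda_0\le0\quad\text{on }\Omega',\tag{7}$$

where $\lambda_0=E_P(f+\phi)-\lambda^\top y$. The left side has zero expectation under $P$, so equality holds $P$-almost surely. It remains to show that equality cannot hold at $k$ points $z_1,\dots,z_k\in\Omega'$ of one cell $S$. Suppose that it does.

On $S$, the function $f-\lambda^\top g-\lambda_0$ agrees with some $q_0\in\mathrm{Pol}_d$. The set $S\cap\Omega'$ is described in the open cube by strict polynomial inequalities and by polynomial equations of degree at most $d$. Let $\pi\in\mathrm{Pol}_{2d}$ be the sum of the squares of these equations. Choose disjoint closed balls $B_i$ centered at $z_i$, inside the open cube, on which the strict inequalities hold. Then $B_i\cap\{\pi=0\}\subset S\cap\Omega'$.

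Take $\eta>0$ so small that $p_0(z)=-\eta\prod_i|z-z_i|^2$ belongs to $\mathcal N$, and put $\chi=\phi+q_0+p_0$. By (7), $z_i$ is the unique maximizer of $\chi$ on $B_i\cap\{\pi=0\}$, and $\chi(z_i)=0$.

For $\Lambda>0$ let $z_i^\Lambda$ maximize $\chi-\Lambda\pi$ on $B_i$, with maximal value $c_i^\Lambda$. We have

$$0\le c_i^\Lambda\le\chi(z_i^\Lambda),\qquad \Lambda\pi(z_i^\Lambda)\le\max_{B_i}\chi .$$

Hence $z_i^\Lambda\to z_i$ and $c_i^\Lambda\to0$ as $\Lambda\to\infty$. For large $\Lambda$ the points $z_i^\Lambda$ are therefore critical points of $\chi-\Lambda\pi$.

Since $J_Z$ is surjective on $\mathrm{Pol}_{2k}$, the maps belonging to nearby tuples have uniformly bounded right inverses. So there are $p^\Lambda\to0$ in $\mathrm{Pol}_{2k}$ with value $-c_i^\Lambda$ and zero gradient at each $z_i^\Lambda$. For large $\Lambda$ we have $p_0+p^\Lambda\in\mathcal N$, and

$$\phi+(p_0+p^\Lambda)+(q_0-\Lambda\pi)$$

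has $k$ double zeros. This contradicts the assumption. □

### 2.3. *Generic smooth costs*

Fix $s$ and put $D=\dim\mathrm{Pol}_s$, $k=D+1$ and $\ell=2k-1$. Call a smooth function $\psi$ *regular on a cube $B$* if there is $\delta>0$ such that

$$\psi+q+r\ \text{ has at most $D$ double zeros in $B$ whenever }q\in\mathrm{Pol}_s,\ \|r\|_{\ell,B}<\delta.\tag{8}$$

Regularity is preserved by changes of $\psi$ that are small in $\|\cdot\|_{\ell,B}$. Note that $q$ in (8) is not assumed to be small or bounded.

**Lemma 2.7:** *For every polynomial $\psi_0$ there are arbitrarily small $p\in\mathrm{Pol}_\ell$ such that $\psi_0+p$ is regular on every cube $B\subset C$.*

**Proof:** Consider the triples $(Z,q,p)$, where $Z$ consists of $k$ distinct points of $C$, $q\in\mathrm{Pol}_s$, $p\in\mathrm{Pol}_\ell$ and $J_Z(\psi_0+q+p)=0$. They form a semialgebraic set. For fixed $(Z,q)$, the equation imposes $(m+1)k$ independent linear conditions on $p$. Thus the set has dimension

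$$mk+D+\dim\mathrm{Pol}_\ell-(m+1)k=\dim\mathrm{Pol}_\ell-1.$$

Let $\mathcal A$ be its projection to $\mathrm{Pol}_\ell$. Neither projection nor closure increases the dimension of a semialgebraic set [3, Section 2.8]. Hence there are arbitrarily small $p$ outside the closure of $\mathcal A$.

If $\psi_0+p+q+r$ has $k$ double zeros $Z$ in $B$, then $p+I_Zr\in\mathcal A$. By (6), this is impossible once $\|r\|_{\ell,B}$ is below a positive constant that does not depend on $Z$ or $q$. □

**Proof of Theorem 2.4:** Fix $u_0\in C^\infty(C)$ and an arbitrary $s\ge2d$.

*Step 1: a periodic regular function.* Divide $[-\frac12,\frac12]^m$ into $2^m$ cubes of side $\frac12$, and let $B$ be one of them. Choose a smooth cut-off $\chi_B$ that equals one on $B$ and is supported in the concentric cube of side $\frac34$.

Let $\psi$ be smooth and $\mathbb Z^m$-periodic. By polynomial approximation and Lemma 2.7, there is a polynomial $\psi_1$, regular on $B$, with $\|\psi_1-\psi\|_\ell$ as small as we wish. Add to $\psi$ the periodization of $\chi_B(\psi_1-\psi)$. This change is small in $C^\ell$, and the new function equals $\psi_1$ on $B$.

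Treat the $2^m$ cubes in turn, with changes small enough to preserve the regularity already obtained. By periodicity and the translation invariance of $\mathrm{Pol}_s$, we get a smooth periodic $\psi$ and a single $\delta>0$ for which (8) holds on every cube of the grid with mesh $\frac12$ in $\mathbb R^m$.

*Step 2: rescaling.* For a positive integer $t$ define

$$u_t(z)=u_0(z)+t^{-s-1/2}\psi(tz),\qquad \mathcal O_t=\{u\in C^\infty(C):\ \|u-u_t\|_\ell<\tfrac\delta2\,t^{-s-1/2}\}.$$

Then $\|u_t-u_0\|_s=O(t^{-1/2})$. The cube $tC$ consists of $(4t)^m$ grid cubes $B$.

Let $u\in\mathcal O_t$, $h\in\mathcal H$ and $q\in\mathrm{Pol}_s$. Let $q_B$ be the Taylor polynomial of degree $s$ of $u_0+h$ at the center of $B/t$. For $v\in B$,

$$t^{s+1/2}(u+h+q)(v/t)=\psi(v)+t^{s+1/2}(q+q_B)(v/t)+r(v),$$

where

$$r(v)=t^{s+1/2}\big[(u_0+h-q_B)+(u-u_t)\big](v/t).$$

The derivatives of $v\mapsto(u_0+h-q_B)(v/t)$ of order at most $s$ are $O(t^{-s-1})$ on $B$, by Taylor's theorem. Those of order $j$ with $s<j\le\ell$ are $O(t^{-j})$. The constants are uniform in $h$ and $B$ by Assumption 2.1. Therefore

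$$\|r\|_{\ell,B}\le O(t^{-1/2})+\delta/2<\delta$$

for large $t$. By (8), $u+h+q$ then has at most $(4t)^mD$ double zeros in $C$.

*Step 3: conclusion.* Since $\mathcal O_t$ is open, this bound survives the addition to $u$ of a sufficiently small polynomial of any fixed degree. We may thus apply Lemma 2.6 to $\phi=u+h_{x,P}$, with $(4t)^mD+1$ in place of $k$. For large $t$ it gives

$$N_{H,d}(u)\le3^H(4t)^mD\qquad\text{for all }u\in\mathcal O_t .$$

As $u_0$ and $s$ were arbitrary, the union of these open sets is dense in $C^\infty(C)$. The last assertion follows from Baire's theorem. □

### 2.4. *Random costs*

We now replace the dimension count of Lemma 2.7 by a counting argument. We use Warren's bound in the following form [19, 15]: $S$ polynomials of degree at most $\Delta$ in $v$ real variables take at most $(c\Delta S)^v$ sign vectors in $\{-,0,+\}^S$, where $c$ is an absolute constant.

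**Proof of Theorem 2.5:** Put

$$D=\dim\mathrm{Pol}_s,\qquad k=2D,\qquad \delta=\exp(-as^\beta/4),\qquad b=k^\gamma,$$

where $\gamma\ge\max\{2,2/\beta\}$ is a fixed integer. By the choice of $A$ we may assume that $s\ge2d$, that $3M\delta\le\varepsilon$, and that $s$ exceeds any given constant depending on $m,a,\beta$. All $O(1)$ terms depend only on $m$ and $\beta$.

Equip $\mathrm{Pol}_b$ with the Euclidean norm $|\cdot|$ in which the functions $w_\alpha T_\alpha$, $|\alpha|\le b$, are orthonormal. Its dimension $L$ satisfies $k^2\le L\le k^{O(1)}$. Write $W=\psi+W'$, where $\psi$ collects the terms with $|\alpha|\le b$. Then $\psi$ is a standard Gaussian vector in $\mathrm{Pol}_b$. By Gaussian tail bounds, outside an event of probability $e^{-2k}$,

$$|\psi|\le L\qquad\text{and}\qquad|\xi_\alpha|\le|\alpha|\ \text{ for all }|\alpha|>b.\tag{9}$$

*Step 1: reduction to finite dimension.* Assume (9). Suppose that $\varepsilon W+h+p+q$ has $k$ double zeros $Z$ in $C$, where $h\in\mathcal H$, $q\in\mathrm{Pol}_s$, $p\in\mathrm{Pol}_{2k}$ and $|p|<\varepsilon\delta/3$. Split $h=h^0+h^1+h^2$ according to $|\alpha|\le s$, $s<|\alpha|\le b$ and $|\alpha|>b$. By (5), for large $s$,

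$$|h^1|\le M\Big(\sum_{|\alpha|>s}w_\alpha^2\Big)^{1/2}\le M\delta^2\le\varepsilon\delta/3 .$$

For $|\alpha|>b$ we have $Mw_\alpha\le\varepsilon$. So the Chebyshev coefficients of $r=W'+h^2/\varepsilon$ are at most $2|\alpha|w_\alpha$ in absolute value. Markov's inequality for derivatives of polynomials gives $\|T_\alpha\|_{2k-1}\le|\alpha|^{4k}$. Since $k\le|\alpha|^{\beta/2}$ for $|\alpha|>b$, we get, for large $s$,

$$\|r\|_{2k-1}\le2\sum_{|\alpha|>b}|\alpha|^{4k+1}w_\alpha\le\exp(-ab^\beta/2).$$

The Chebyshev coefficients of any polynomial are bounded by $2^m$ times its maximum modulus on $C$. The polynomial $I_Zr$ has degree less than $2k$, so (6) and $b\ge k^2$ yield

$$|I_Zr|\le(4k)^me^{2m}\exp\big(a(2k)^\beta-ab^\beta/2\big)\le\delta/3 .$$

Put $q'=(q+h^0)/\varepsilon\in\mathrm{Pol}_s$. Then $J_Z$ annihilates $\psi+q'+(h^1+p)/\varepsilon+I_Zr$. Let $\Pi_Z$ be the orthogonal projection of $\mathrm{Pol}_b$ onto the orthogonal complement of $\ker J_Z$. It has rank $(m+1)k$, and we have shown that

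$$|\Pi_Z\psi+\Pi_Zq'|\le\delta.\tag{10}$$

*Step 2: probability of (10).* If $|\psi|\le L$, then (10) forces $|\Pi_Zq'|\le2L$. Consider only pairs $(Z,q')$ with this property.

In orthonormal coordinates, $\Pi_Z=J_Z^\top(J_ZJ_Z^\top)^{-1}J_Z$. Thus the $L^2+L$ entries of $\Pi_Z$ and $\Pi_Zq'$ are rational functions of the $mk+D$ real variables $(Z,q')$. Their common denominator $\det(J_ZJ_Z^\top)$ is positive, and all degrees are at most $k^{O(1)}$. All entries lie in $[-2L,2L]$.

Call two pairs equivalent if each entry has, for both pairs, the same position relative to every multiple of $\delta/L^2$ in $[-2L,2L]$. These positions are determined by the signs of at most $k^{O(1)}/\delta$ polynomials. By Warren's bound there are at most $(k^{O(1)}/\delta)^{mk+D}$ equivalence classes. Choose a nonrandom representative of each.

Within a class, corresponding entries differ by at most $\delta/L^2$. For $|\psi|\le L$, the vectors $\Pi_Z\psi+\Pi_Zq'$ therefore differ by at most $2\delta$. So if (10) holds for some pair, it holds for a representative with $3\delta$ in place of $\delta$.

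For a fixed pair this has probability at most $(3\delta)^{(m+1)k}$, because $\Pi_Z\psi$ is standard Gaussian in dimension $(m+1)k$. As $D=k/2$, the union bound gives

$$\big(k^{O(1)}/\delta\big)^{mk+D}(3\delta)^{(m+1)k}\le\big(k^{O(1)}\delta^{1/2}\big)^k\le e^{-2k}.$$

The last inequality holds for large $s$, since $k\le2(s+1)^m$.

*Step 3: conclusion.* Outside an event of probability $2e^{-2k}\le e^{-k}$, the hypothesis of Lemma 2.6 holds for $\phi=\varepsilon W+h$, simultaneously for all $h\in\mathcal H$. This proves the bound. Letting $s\to\infty$ for each $d$ gives the almost sure statement. □

### 2.5. *Sharpness*

**Example 2.8** *The perturbation is necessary, and the order in Theorem 2.5 is optimal.* Let

$$R(P)=-\sum_{\alpha\ne0}w_\alpha^2(E_PT_\alpha)^2 .$$

Then (5) holds with $M=2$. We claim that for small $\varepsilon$, *every* $u$ with $\|u\|_0\le\varepsilon$ satisfies

$$N_{2m,1}(u)\ge c\log^{m/\beta}(1/\varepsilon),$$

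with $c>0$ independent of $u$ and $\varepsilon$. In particular, $N_{2m,1}(0)=\infty$.

The product arcsine distribution $P_0$ on $C$ has $R(P_0)=0$. By weak continuity, some box $\Omega=[-t,t]^m$ with $t<1$ carries a distribution with $R\ge-\varepsilon$. Take this carrier, $f=0$ and no moment conditions. Any worst-case distribution $P$ has $R(P)\ge-3\varepsilon$, so $|E_PT_\alpha|\le\sqrt{3\varepsilon}/w_\alpha$ for $\alpha\neq0$.

If $P$ has fewer than $\dim\mathrm{Pol}_s$ support points, some $p\in\mathrm{Pol}_s$ with $E_{P_0}p^2=1$ vanishes on all of them. The Chebyshev expansion of $p^2$ has constant term $1$, and its other coefficients are at most $2^m$ in absolute value. From $E_Pp^2=0$ we get

$$1\le2^m(2s+1)^m\exp\big(a(2s)^\beta\big)\sqrt{3\varepsilon}.$$

Hence $s$ is at least a constant multiple of $\log^{1/\beta}(1/\varepsilon)$, and the claim follows.

**Example 2.9** *No finite order of smoothness suffices.* Let $m=1$, fix an integer $r\ge2$ and put

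$$A_P(t)=\frac{E_P(t-\omega)_+^{r-1}}{(r-1)!},\qquad R(P)=-\frac12\int_{-1}^1A_P(t)^2\,dt .$$

This functional is strictly concave, with first variation

$$h_P(z)=-\int_z^1A_P(t)\frac{(t-z)^{r-1}}{(r-1)!}\,dt .$$

The functions $h_P$ are bounded in $C^{2r-2}$, and $h_P^{(2r)}=(-1)^{r+1}P$ in the sense of distributions.

Let $u\in C^\infty(C)$ be arbitrary. For small $b>0$ there is a constant $\kappa$ such that $\kappa+(-1)^ru^{(2r)}$ is a positive probability density on $[0,b]$. For the corresponding $P$, the derivative $(u+h_P)^{(2r)}$ is constant on $(0,b)$. Thus $u+h_P$ is a polynomial of degree at most $2r$ there.

It follows that, with $f=0$, $P$ is stationary among the distributions on $[0,b]$ that share its first $2r$ moments. By strict concavity it is the only worst-case distribution, and it has no atoms. So $N_{2,2r}(u)=\infty$ for *every* smooth $u$.

## 3. Stability with respect to estimated input information

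The bound on the number of atoms does not depend on the input information, so it can be used in output analysis. We let both the moment values and the carrier set vary.

**Assumption 3.1** Assume that

- $\mathcal X$ is nonempty, compact and semialgebraic, and $(\Omega_\tau)$ is a semialgebraic family of compact subsets of $(-1,1)^m$;
- $g$ and $f$ are continuous and semialgebraic, and $(\Omega_\tau,g,f(x,\cdot))$ is of type $(H,d)$ for all $\tau$ and $x$;
- $R$ satisfies Assumption 2.1 and is jointly continuous, with the weak topology on distributions;
- for each $N$, $R(x,\sum_{i\le N}p_i\delta_{z_i})$ extends to a real analytic function of $(x,p,z)$ near its compact domain;
- $u$ is real analytic near $C$, and $N_{H,d}(u)<\infty$.

The conditions on $R$ hold for (4) with analytic $\Phi$ and $\varphi$. By Theorem 2.4, the last condition holds for a set of polynomials that is dense in $C^\infty(C)$. If (5) holds with $\beta\ge1$, then by Theorem 2.5 it also holds almost surely for $u=\varepsilon W$.

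For an input $\theta=(y,\tau)$ with $y\in\operatorname{conv}g(\Omega_\tau)$, let $U(\theta)$ be the optimal value of (2)–(3). Let $\mathcal X^*(\theta)$ be the set of minimax solutions and $x^*(\theta)$ its lexicographically smallest element.

**Theorem 3.2:** *Under Assumption 3.1 the following statements hold.*

(i) *There is a closed, nowhere dense Lebesgue null set $\mathcal E$ such that $U$ and $x^*$ are real analytic near every feasible input $\theta\notin\mathcal E$. If, at such an input, estimates $\theta^\nu$ satisfy $\sqrt\nu(\theta^\nu-\theta)\to\mathcal N(0,\Sigma)$ in distribution, then*

$$\sqrt\nu\,\big(U(\theta^\nu)-U(\theta),\ x^*(\theta^\nu)-x^*(\theta)\big)\to\mathcal N(0,J\Sigma J^\top),$$

*where $J$ is the Jacobian of $(U,x^*)$ at $\theta$.*

(ii) *For fixed $\tau$ and every $y\in\operatorname{int}\operatorname{conv}g(\Omega_\tau)$ there are $c,\kappa>0$ such that, for all $y'$ near $y$ and all $x'\in\mathcal X^*(y',\tau)$,*

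$$|U(y',\tau)-U(y,\tau)|+\operatorname{dist}\big(x',\mathcal X^*(y,\tau)\big)\le c\,|y'-y|^\kappa .$$

**Proof:** By compactness and continuity, both extrema in (2) are attained and $\mathcal X^*(\theta)$ is compact. With $N=N_{H,d}(u)$, the inner maximum equals

$$\max\Big\{F\Big(x,\sum_{i=1}^Np_i\delta_{z_i}\Big):\ z_i\in\Omega_\tau,\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_ig(z_i)=y\Big\}\tag{11}$$

for all $x$ and all feasible $\theta$.

The objective and constraints of (11) are definable in the o-minimal structure $\mathbb R_{\rm an}$ of globally subanalytic sets. We use three standard properties of this structure [5]:

- First-order formulas preserve definability.
- A definable map is analytic on each cell of a suitable finite decomposition into analytic cells.
- A definable function of $t>0$ that tends to zero with $t$ is $O(t^\kappa)$ for some $\kappa>0$.

By the first property, $U$, $\mathcal X^*$ and $x^*$ are definable. Take a decomposition of the input space adapted to $(U,x^*)$, and let $\mathcal E$ be the closure of the union of its cells of lower dimension. This proves analyticity, and the delta method completes (i).

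For (ii), the map $y'\mapsto\mathcal P_{y'}$ has a closed graph. It is also lower semicontinuous at $y$. Indeed, let the closed ball of radius $\rho$ about $y$ lie in $\operatorname{conv}g(\Omega_\tau)$, and let $|y'-y|=t\rho$ with $0<t\le1$. Choose $Q$ on $\Omega_\tau$ with moments $y+(y'-y)/t$. Then $(1-t)P+tQ\in\mathcal P_{y'}$ for every $P\in\mathcal P_y$.

By Berge's theorem, $U(\cdot,\tau)$ is continuous and $\mathcal X^*(\cdot,\tau)$ is upper semicontinuous at $y$. Hence the supremum of the left side in (ii), over $|y'-y|\le t$ and $x'\in\mathcal X^*(y',\tau)$, tends to zero with $t$. It is a definable function of $t$, and the third property applies. □

**Remark 1:** Statement (ii) gives counterparts, with a rate, of the consistency results in [6, Theorems 3.1 and 3.3]. Convexity is needed neither in $P$ nor in $x$. In (i) the parameter $\tau$ may be absent, and $\Sigma$ may be singular, as happens when the carrier is estimated at a faster rate than the moments.

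## 4. Extensions

In [6, Example 4.1], two risk functionals become linear because the mean is prescribed. Our bound holds for all moment classes of a given type at once, so the moments to be fixed may be chosen *after* a worst-case distribution is known.

**Corollary 4.1:** *Let Assumption 2.1 hold and fix $x$. Let $\mathcal P$ be any set of distributions on $C$ and $\varrho$ any real functional on $\mathcal P$. Suppose that each $P\in\mathcal P$ belongs to a moment class $\mathcal P_y\subset\mathcal P$ on which $\varrho$ is constant and for which $(\Omega,g,f(x,\cdot))$ is of type $(H,d)$. Then every maximizer of $F(x,\cdot)+\varrho$ over $\mathcal P$ is supported on at most $N_{H,d}(u)$ points.*

**Proof:** Such a maximizer also maximizes $F(x,\cdot)$ over its own moment class, and is therefore stationary. □

**Example 4.2** For semialgebraic carriers in the open cube and piecewise polynomial losses $Z$, Corollary 4.1 applies in each of the following cases, and to their combinations.

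- *Arbitrary restrictions on the mean and covariance*, such as those of [4]. Fix the first and second moments.
- *Known mean and bounded range of variation* [6, Example 2.3]. Fix the mean and an interval containing the support.
- *Mean absolute deviation.* Fix $\mu=E_PZ$ and $E_P|Z-\mu|$.
- *Conditional value at risk.* For the relevant quantile $v$ of $Z$, fix $P(Z<v)$, $P(Z\le v)$ and $E_P(Z-v)^+$.

Finally, consider a robust constraint $\max_{P\in\mathcal P_y}G(x,P)\le0$, where $G$ has the form (3) and satisfies Assumption 2.1, the carrier is compact, and the data are continuous and of a fixed type. For a generic smooth term in $G$, one number of atoms serves for all $x$. Restricting $P$ to distributions with that many atoms therefore leaves the feasible set exactly the same.

## 5. Conclusions

For piecewise polynomial moment information on bounded semialgebraic carriers, the reduction of minimax stochastic programs to discrete distributions does not require convexity in $P$. Uniformly smooth first variations and a generic cost are sufficient, and neither assumption can simply be dropped. For analytic functionals, under Assumption 3.1, the reduction also yields the stability and asymptotic results needed in output analysis.

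The results do not decide whether a particular unperturbed cost is exceptional, and the finite program (11) is in general still nonconvex. Unbounded carriers are not covered. It remains open whether every functional satisfying Assumption 2.1 alone admits a smooth Gaussian perturbation that works almost surely.
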